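# How much of a distribution decides whether its dependency can be broken?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hanna, Li, Fragouli and Diggavi proved that $N$ sensors can make their observations conditionally independent, by each sharing $R$ bits, exactly when a min-max problem over the whole observation space has optimal value zero. We strengthen this equivalence: it suffices that the value be zero on every finite subgrid of a width that depends only on $N$ and $R$, even for continuous observations. For $R\ge2$ we determine the logarithm of the least such width up to constant factors. For strictly positive densities the width is $2^{\Theta(R(R+\log N))}$, and with two sensors it is $(2^R/R)^{R\log_3 4}\,2^{O(R)}$. If zeros are allowed, it is doubly exponential in $R$. For positive continuous densities and a logarithmic dependency measure, subgrids of larger but still bounded width determine the optimal value within a factor 12. On finite alphabets this gives a 12-approximation for the joint design of all sensors, in near-quadratic time for fixed $N$ and $R$.**

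## I. Introduction

In distributed detection, sensors send quantized observations to a fusion center, which decides among finitely many hypotheses. If the observations are independent under each hypothesis, likelihood-ratio quantizers are optimal [2]. Without independence, the design problem is NP-hard [3].

Hanna et al. [1] proposed to restore independence by having each sensor first share an $R$-bit function of its observation. Their main theorem says that this succeeds exactly when the functions attain the value zero in an optimization problem $\mathcal P_2$. The criterion involves all observation values at once. For continuous observations it has infinitely many variables, and it supplies no finite certificate of failure.

We ask whether failure can always be seen on a few observation values per sensor, and how many are needed.

**Contributions.**

- We prove that the equivalence of [1] holds with $\mathcal P_2$ restricted to subgrids of bounded width, for every distribution (Theorem 1).
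- We prove matching lower bounds (Theorem 2). For $R\ge2$, the logarithm of the least sufficient width is as follows.

| | $N=2$ | $N\ge3$ |
|---|---|---|
| arbitrary density | $\Theta(2^R)$ | $(N-2)\,2^R\,(R+O(1))$ |
| positive density | $(\log_3 4)\,R(R-\log R)+O(R)$ | $\Theta(R(R+\log N))$ |

- For positive continuous densities and a logarithmic dependency measure, we extend the local criterion to nonzero values, losing a factor 12. On finite alphabets we obtain a 12-approximation of the global optimum (Theorem 3). The guarantee of [1, Theorem 4] concerns one sensor with all others held fixed.
- We show that, unless P=NP, no finite ratio is achievable in time polynomial in the input size and $2^R$, even for positive distributions (Theorem 4).

**Related Work.** The closest work is [1], and we know of no later strengthening of its equivalence. Chen et al. [4] obtain conditional independence from a given hidden variable.

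Breaking the dependency amounts to cutting a tensor into a grid of blocks of rank at most one. The co-clustering problems of [5], [6] ask instead for nearly constant blocks. With exactly constant blocks, two rows can be merged only if they are equal. With rank-one blocks, this depends on the column partition. Bounded-size witnesses are known for several tensor ranks [7], [8], but those ranks do not impose a grid partition.

We borrow three techniques. Counting linearly independent polynomials is the method behind the Helly theorem for hypersurfaces [9]. Lemma 2 is a known property of standard monomials; see, e.g., [10]. Branching on the label of an uncovered point follows core-set algorithms for clustering [11].

## II. System Model and Objective

Logarithms are to base 2 unless indicated, $[n]=\{1,\dots,n\}$, and $\theta=\log_3 4$. Implied constants are absolute unless stated otherwise.

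**System model.** There are $N\ge2$ sensors. Sensor $i$ observes $x_i$ in a Borel set $X_i\subseteq\mathbb R^{n_i}$. As in [1], each hypothesis is treated separately. We fix one and let $f:X=\prod_iX_i\to[0,\infty)$ be its mass function, or a fixed Borel version of its density. Identities for $f$ are read pointwise. Normalization plays no role, so we omit it in examples.

Sensor $i$ has an integer rate $R_i\le R$, where $R\ge1$. Put $K_i=2^{R_i}$ and $K=2^R$. A *design* is a tuple $g=(g_1,\dots,g_N)$ of maps $g_i:X_i\to[K_i]$. The values of $g_i$ are *labels*, its nonempty level sets are *classes*, and a product of classes is a *cell*. A subscript $-i$ omits sensor $i$.

The design *breaks* $f$ if, on each cell, $f$ is a product of functions of the individual coordinates. This expresses conditional independence given $g(x)$.

**Objective.** A *subgrid* is a set $S=\prod_iS_i$ with $\emptyset\ne S_i\subseteq X_i$. Its *width* is $\max_i|S_i|$. It is *breakable* if some design on $S$, at the same rates, breaks $f|_S$.

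Let $H(N,R)$ be the least $W$ such that, for all $f$ and all rates $R_i\le R$, a measurable design breaks $f$ whenever all subgrids of width at most $W$ are breakable. Define $H_+(N,R)$ likewise for strictly positive $f$. We show that both are finite and determine their growth.

## III. Optimization Problem and Local Equivalence

**Optimization problem.** A symmetric function $d\ge0$ is *dependency symmetrical* (DS) [1] if $d(x,y)=0$ exactly when

$$f(x)f(y)=f(x_T,y_{T^c})\,f(y_T,x_{T^c})\quad\text{for all }T\subseteq[N].\tag{1}$$

The problem of [1] is

$$\mathcal P_2:\qquad p^\star=\inf_gP(g),\qquad P(g)=\sup_{g(x)=g(y)}d(x,y).$$

Write $p^\star(S)$ for its value when restricted to a subgrid $S$.

Theorem 1 of [1] states that $g$ breaks $f$ if and only if $P(g)=0$. Indeed, products satisfy (1). Conversely, if (1) holds on a cell containing a point $z$ with $f(z)>0$, swapping one coordinate at a time gives $f(x)f(z)^{N-1}=\prod_if(x_i,z_{-i})$ on that cell.

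**Choice of $d$ for positive densities.** Let $f>0$ and $F=\log f$. For $i\ne j$, points $a,a'\in X_i$ and $b,b'\in X_j$, and values $z$ of the remaining coordinates, put

$$D_{ij}(a,a';b,b'\mid z)=F(a,b,z)-F(a',b,z)-F(a,b',z)+F(a',b',z),$$

$$\Delta_{ij}(a,a';b,b')=\sup_z|D_{ij}(a,a';b,b'\mid z)|.$$

With either pair fixed, $\Delta_{ij}$ is a pseudometric, possibly infinite, in the other pair. For $J=\{i:x_i\ne y_i\}$ define

$$d_{\log}(x,y)=\max_{\emptyset\ne T\subsetneq J}\frac{|F(x)+F(y)-F(x_T,y_{T^c})-F(y_T,x_{T^c})|}{|T|\,|J\setminus T|},$$

with value zero if $|J|\le1$. This function is DS.

**Lemma 1.** *For $d=d_{\log}$, $P(g)$ is the supremum of $\Delta_{ij}(a,a';b,b')$ over $i\ne j$, $g_i(a)=g_i(a')$ and $g_j(b)=g_j(b')$. In particular, $g$ breaks $f$ exactly when all these quantities vanish.*

*Proof.* Pairs with $|J|=2$ show that $P(g)$ is at least this supremum. For the reverse inequality, telescope over the coordinates of $T$ and then over those of $J\setminus T$. The expression in the numerator becomes a sum of $|T|\,|J\setminus T|$ terms $D_{ij}$, all within the cell of $x$ and $y$. □

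We also need an interpolation fact.

**Lemma 2.** *Every function on a set of $n$ points of $\mathbb R^r$ is a linear combination of monomials $\prod_t\xi_t^{e_t}$ with $\prod_t(e_t+1)\le n$.*

*Proof.* Order the monomials by degree and then lexicographically. Call a monomial standard if, on the given set, it is not a combination of earlier ones. The standard monomials form a basis of the functions on the set, so there are $n$ of them. Multiples of nonstandard monomials are nonstandard. Hence all $\prod_t(e_t+1)$ divisors of a standard monomial are standard. □

**Local equivalence.** The following is our main result.

**Theorem 1.** *Let $d$ be any DS function. A measurable design breaks $f$ if and only if $p^\star(S)=0$ for every subgrid $S$ of width at most $W$, where one may take*

1. *$W=1+K\binom{K^{N-1}+K}{K}$ for arbitrary $f$;*
2. *$W=7K^2(NK^2)^R+N^2K^5$ if $f>0$;*
3. *$\log W=\theta R(R-\log R)+O(R)$ if $f>0$ and $N=2$.*

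*Proof.* For finite $S$, the condition $p^\star(S)=0$ means that $S$ is breakable. Necessity follows by restriction. We prove sufficiency in four steps.

*Step 1: reduction to a minimal finite subgrid.* Suppose all finite subgrids are breakable. By compactness of $\prod_i[K_i]^{X_i}$, some design $g$ satisfies (1) on every cell. We make it measurable.

Since $f$ is now a finite sum of products, the *slices* $f_a=f(a,\cdot)$, $a\in X_1$, span a finite-dimensional space $V$. Finitely many point evaluations serve as coordinates on $V$, so $a\mapsto f_a$ is Borel. Let $V_s$ be the closure of $\{f_a:g_1(a)=s\}$ in $V$, and redefine $g_1(a)=\min\{s:f_a\in V_s\}$. This map is Borel. For fixed $x_{-1},y_{-1}$, identity (1) is a closed condition on $(f_{x_1},f_{y_1})$, so the new design still breaks $f$. Repeat for each of the other sensors.

It therefore suffices to bound the width of an inclusion-minimal finite subgrid that is not breakable. Rename it $X$. By symmetry we only bound $|X_1|$, and we may assume $|X_1|\ge2$.

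For each $p\in X_1$, fix a design $g^p$ that breaks $f$ on $(X_1\setminus\{p\})\times X_{-1}$. Choose one of these designs as a reference and call it $\gamma$. Let $A$ be a largest class of $\gamma_1$, so that

$$|X_1|\le1+K|A|.\tag{2}$$

Call $p\in A$ *exceptional* if $f_p$ fails to be a product on some cell of $g^p_{-1}$. When $N=2$ no point is exceptional.

*Step 2: arbitrary $f$.* For each $p\in A$ we find a polynomial of degree at most $K$ on $\mathbb R^{X_{-1}}$ that is nonzero at $f_p$ and zero at $f_a$ for all $a\ne p$.

If $p$ is exceptional, then $f_p$ violates an identity of the form (1) on a cell of $g^p_{-1}$. Every other slice satisfies that identity, which gives a quadratic polynomial as required.

Otherwise, take $s\in[K_1]$ and extend $g^p$ by giving $p$ the label $s$. Identity (1) must then fail for some $T$ and some $x,y$ in one cell. Exactly one of $x_1,y_1$ equals $p$, say $x_1$. With $T$, $y$ and $x_{-1}$ fixed, the difference of the two sides of (1) is a linear form in $f_{x_1}$. It is nonzero at $f_p$ and zero at every $f_a$ with $g^p_1(a)=s$. The product of these $K_1$ forms is the required polynomial.

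On each cell of $\gamma_{-1}$, the slices $f_a$ with $a\in A$ are multiples of a single function. They thus span a space of dimension at most $K^{N-1}$. Our $|A|$ polynomials are linearly independent on that space, so $|A|\le\binom{K^{N-1}+K}{K}$. With (2), this proves part 1.

*Step 3: positive $f$.* We may assume $|A|\ge3$. The choice of $\gamma$ gives, for all $a,a'\in A$,

$$F(a,\cdot)-F(a',\cdot)\ \text{ is constant on each cell of }\gamma_{-1}.\tag{3}$$

Let $p$ be exceptional. Apply Lemma 1 to the slices. There are distinct $j,k\ne1$ and points $b,b'\in X_j$, $c,c'\in X_k$ such that the vector
$$\psi(a)=\big(D_{jk}(b,b';c,c'\mid a,z)\big)_z$$
is nonzero for $a=p$ and zero for all other $a$. By (3), the differences $\psi(a)-\psi(a')$ on $A$ depend on $b,b',c,c'$ only through their $\gamma$-labels. So $j$, $k$ and these four labels determine the partition of $A$ into $\{p\}$ and $A\setminus\{p\}$, and hence determine $p$. There are thus at most $\binom{N-1}{2}K^4$ exceptional points.

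Next consider the equivalence relation $\Delta_{1j}(a,a';b,b')=0$ on $A$. By (3), it depends only on $j$ and $\{\gamma_j(b),\gamma_j(b')\}$, and it has a single class if these two labels agree. Put $r=(N-1)\binom K2$. Choose functions $\varphi_1,\dots,\varphi_r:A\to\mathbb R$ such that each nontrivial relation of this kind reads $\varphi_t(a)=\varphi_t(a')$ for some $t$. These functions do not depend on $p$.

Let $p\in A$ be nonexceptional. For $a,a'\in X_1$, write $a\sim a'$ if $\Delta_{1j}(a,a';b,b')=0$ whenever $j\ne1$ and $g_j^p(b)=g_j^p(b')$. Each class of $g_1^p$ lies in a class of $\sim$. If $p\sim a$ for some $a\ne p$, then giving $p$ the label of $a$ would break $f$ on $X$, by Lemma 1 and because $p$ is nonexceptional. Hence $\sim$ has at most $K+1$ classes, and $\{p\}$ is one of them.

On $A$, the classes of $\sim$ are the fibers of $(\varphi_t)_{t\in B}$ for some $B\subseteq[r]$. Apply Lemma 2 to the image of this map. The indicator of $p$ on $A$ then lies in the span $U$ of the functions

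$$\prod_{t\le r}\varphi_t^{e_t}\qquad\text{with}\qquad\prod_{t\le r}(e_t+1)\le K+1.\tag{4}$$

So there are at most $\dim U$ nonexceptional points.

The number of finite sequences of integers $\ge2$ with product at most $K+1$ is at most

$$(K+1)^2\sum_{s\ge0}\Big(\sum_{n\ge2}n^{-2}\Big)^s<3(K+1)^2.\tag{5}$$

Each such sequence has length at most $R$. Therefore
$$\dim U\le3(K+1)^2r^R\le\tfrac{27}4K(NK^2)^R.$$
Adding the exceptional points and using (2) proves part 2.

*Step 4: positive $f$ and $N=2$.* Pick a point $b_s$ in each class $s$ of $\gamma_2$ and put $u_s=F(\cdot,b_s)$. The $\varphi_t$ can be taken to be the differences $u_s-u_{s'}$, which are linear forms in at most $K$ functions.

Consider a monomial (4). Suppose $c$ of its exponents are at least 3 and the others sum to $\ell$. For $e\in\{0,1,2\}$ we have $e\le\theta\log(e+1)$, and for $e\ge3$ we have $\log(e+1)\ge2$. Thus
$$\ell+2\theta c\le\theta(R+1).$$
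For large $R$, both $\ell\le K$ and $K\le(K/R)^\theta$ hold.

The factors with exponent at most 2 multiply to a form of degree $\ell$ in the $u_s$. Such forms span a space of dimension at most
$$\binom{K+\ell-1}{\ell}\le\frac{(2K)^\ell}{\ell!}\le \exp(2R)\,(K/R)^\ell.$$
By (5), the other factors can be chosen in at most $3(K+1)^2K^{2c}\le3(K+1)^2(K/R)^{2\theta c}$ ways. Summing over the $O(R^2)$ pairs $(c,\ell)$ gives $\dim U\le(K/R)^{\theta R}2^{O(R)}$. With (2), this proves part 3 for large $R$. Part 2 covers bounded $R$. □

**Observation.** The equivalence in [1] requires a design that attains the value zero. Since $p^\star(S)\le p^\star$, Theorem 1 shows that an infimum of zero is always attained.

## IV. Distributions That Require Large Subgrids

**Theorem 2.** *For $R\ge2$,*

1. *$\log H_+(2,R)\ge\theta R(R-\log R)-O(R)$;*
2. *$H_+(N,R)\ge\big((K-2)\lfloor(N-1)/R\rfloor\big)^R$;*
3. *$H(2,R)\ge2^{\lfloor K/3\rfloor}$;*
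4. *$H(N,R)\ge((K-2)!)^{N-2}$ for $N\ge3$.*

All our examples have finite alphabets and $R_i=R$. We call the values of $x_1$, and their slices, *rows*. A row is *essential* if $X$ is not breakable but becomes breakable when that row is deleted. Every unbreakable subgrid contains all essential rows, so their number is a lower bound on the required width.

For $N=2$ and given $g_2$, call two rows *compatible* if their restrictions to each class of $g_2$ are linearly dependent. A design breaks $f$ exactly when any two rows with the same label are compatible. The next lemma lets us restrict which values $g_2$ may merge.

**Lemma 3.** *Let $N=2$ and $X_1=[m]$, and let $X_2$ be finite and divided into blocks. Suppose more than $K$ rows are strictly positive. Then each row can be multiplied by a positive constant on each block so that, in every breaking design, each class of $g_2$ lies in one block. For such $g_2$, the rescaling does not affect compatibility.*

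*Proof.* Multiply $f(a,b)$ by $\Gamma^{a\beta(b)}$. Here $\beta(b)$ is the index of the block of $b$, and $\Gamma$ exceeds the squared ratio of any two positive entries. In any design, two positive rows $a\ne a'$ share a label. If $\beta(b)\ne\beta(b')$, the ratio $f(a,b)f(a',b')/(f(a,b')f(a',b))$ is multiplied by a nonzero integer power of $\Gamma$, so it cannot become 1. Hence $b,b'$ cannot be merged. The last claim is immediate. □

The two-sensor examples below are understood to be rescaled in this way.

*Proof of Theorem 2.*

*Part 1.* We may assume $R$ is large. Put
$$s=\lfloor\log_3K\rfloor-1,\quad n=\lfloor K/(2s)\rfloor,\quad w=\lfloor\sqrt K\rfloor+1,\quad \Lambda=K+1-3^s-2s(w-2).$$
Then $s\ge2$, $n\ge3$ and $\Lambda\ge0$. Let $X_2$ have $K+s$ points, divided into $s$ blocks $Y_t=L_t\cup M_t$ with $|L_t|=|M_t|=n$ and into singleton blocks. The rows are $2^u$ for the following functions $u$ on $X_2$:

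- (i) the indicator of $\bigcup_t\big(\{p_t\}\cup(M_t\setminus\{q_t\})\big)$, for each choice of $p_t\in L_t$ and $q_t\in M_t$, $t\in[s]$;
- (ii) for each $t$, every function supported on $Y_t$ with values in $\{0,\dots,w-1\}$;
- (iii) $\lambda w\nu$ for $\lambda\in[\Lambda]$, where $\nu:X_2\to\mathbb Z$ is a fixed injection.

Suppose $g$ breaks $f$. Choose a representative in each class of $g_2$. At least $s$ points are not representatives. If two of them lie in one block, the functions (ii) supported on those two points give $w^2>K$ pairwise incompatible rows. Hence $g_2$ merges exactly one pair $\{b_t,b_t'\}$ in each $Y_t$ and nothing else.

Two rows are then compatible exactly when they have the same *signature* $(u(b_t)-u(b_t'))_{t\le s}$. Since $n\ge3$, the signatures of type (i) are exactly $\{-1,0,1\}^s$, whichever pairs are merged. Type (ii) adds the $2s(w-2)$ vectors with a single nonzero entry of magnitude between $2$ and $w-1$. Type (iii) adds $\Lambda$ further vectors, whose entries have magnitude at least $w$. The total is $K+1$, a contradiction.

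Now delete the row (i) indexed by $(p_t,q_t)_t$, and let $g_2$ merge the pairs $(b_t,b'_t)=(p_t,q_t)$. This uses $K$ labels. The row (i) indexed by $(p'_t,q'_t)_t$ has signature entries $\mathbf 1[p_t'=p_t]+\mathbf 1[q_t'=q_t]-1$. So the deleted row was the only one with signature $(1,\dots,1)$, and $K$ signatures remain.

All $n^{2s}$ rows of type (i) are therefore essential. The claim follows from $2s=\theta R-O(1)$ and $\log n=R-\log R-O(1)$.

*Part 2.* Let $n=\lfloor(N-1)/R\rfloor$, and assume $n\ge1$. From sensors $2,\dots,N$ form $R$ disjoint chains of $n$ consecutive sensors. Unused sensors get one-point alphabets. Each chain sensor $j$ observes $y_j\in\{0,\mathbf e_1,\dots,\mathbf e_K\}\subset\mathbb R^K$.

The *ports* of a chain are coordinates $3,\dots,K$ of each of its sensors, coordinate 1 of its first sensor, and coordinate 2 of its last. Let $T_c$ be the set of ports of chain $c$, so $|T_c|\ge n(K-2)$. Write $y[t]$ for the value at port $t$. Take $X_1=\{*\}\cup\prod_{c\le R}(T_c\cup\{0\})$ and

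$$F(a,y)=\sum_{j,\,j+1\text{ in one chain}}y_j[2]\,y_{j+1}[1]+\sum_{\text{ports }t}\phi_t(a)\,y[t].$$

For $t\in T_c$ and $a\ne*$ we set $\phi_t(a)=\mathbf 1[a_c=t]$. We set $\phi_t(*)=2k$ if $t$ is the $k$th coordinate of its sensor.

Suppose $g$ breaks $f$. Each chain sensor merges some pair of values. Let $v_j$ be their difference, which has the form $\pm\mathbf e_k$ or $\mathbf e_k-\mathbf e_{k'}$. Lemma 1 gives $v_j[2]\,v_{j+1}[1]=0$ on each of the $n-1$ links of a chain. The chain has $n$ nonzero vectors $v_j$, so one of them is nonzero at a port. Fix such a $j$ in each chain $c$.

By Lemma 1, rows with the same label agree on
$$\sigma_c(a)=\sum_{\text{ports }t\text{ of }j}\phi_t(a)\,v_j[t].$$
For $a\ne*$, this is a nonconstant function of $a_c$ with values in $\{-1,0,1\}$, whereas $|\sigma_c(*)|\ge2$. So $(\sigma_1,\dots,\sigma_R)$ takes at least $K+1$ values, a contradiction.

Now delete a row $(t_1,\dots,t_R)\in\prod_cT_c$. In chain $c$, let the sensor that owns $t_c$ merge $0$ with the unit vector of that port. Let earlier sensors merge $\{0,\mathbf e_2\}$ and later ones merge $\{0,\mathbf e_1\}$. All link conditions hold, and rows with the same label need only agree on $(\phi_{t_c}(a))_c$. This vector takes $K-1$ values on the remaining rows other than $*$, and one more at $*$. So every row in $\prod_cT_c$ is essential.

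*Part 3.* Put $n=\lfloor K/3\rfloor$. Let $X_2$ consist of $2n$ two-point blocks, indexed by $[n]\times\{0,1\}$, and $K-3n$ singleton blocks. We describe a row by one symbol per two-point block. A positive integer $v$ stands for the entries $(1,v)$, and $\bot$ stands for $(0,0)$. All rows equal 1 on the singletons. The rows are:

- base rows $q_1,\dots,q_K$, and a second copy of $q_1$. For $t\le n$, $q_t$ has symbol 2 at $(t,0)$ and $(t,1)$, and 1 elsewhere. For $t>n$, all its symbols are $t+1$;
- for $t\le n$ and $n<k,k'\le K$, a row with $k+1$ at $(t,0)$, $k'+1$ at $(t,1)$, and $\bot$ elsewhere;
- for $\sigma\in\{0,1\}^n$, a row $p_\sigma$ with 1 at each $(t,\sigma_t)$ and $\bot$ elsewhere.

Since $|X_2|=K+n$, a breaking design merges the two points of at least $n$ blocks. It cannot do so for both $(t,0)$ and $(t,1)$, since that would make $(K-n)^2>K$ rows of the second kind pairwise incompatible. So the merged blocks are exactly $(t,\tau_t)$, $t\le n$, for some $\tau\in\{0,1\}^n$. Then $q_1,\dots,q_K,p_\tau$ are pairwise incompatible, a contradiction.

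Delete $p_\tau$ and merge those same blocks. A row of the second kind is compatible with $q_k$ or $q_{k'}$. The row $p_\sigma$ is compatible with $q_t$ whenever $\sigma_t\ne\tau_t$. Base rows are positive, so rows compatible with the same base row are compatible with each other. Hence all $2^n$ rows $p_\tau$ are essential.

*Part 4.* Put $n=K-2$. Give each sensor $j\ge2$ the alphabet $\{o,\alpha,\alpha'\}\cup[n]\cup[n]'$, where $[n]'$ is a primed copy of $[n]$. Let $E_1,\dots,E_4$ be the four $K$-element sets consisting of $o$, one of $\alpha,\alpha'$, and one of $[n],[n]'$. The rows are the following functions on $X_{-1}$, zero wherever no value is specified:

- *guards*: for each $j\ge2$, $k\le4$ and $u:E_k\to[K+1]$, the row equal to $u(x_j)$ when $x_j\in E_k$ and all other coordinates are $o$;
- for $t\in[K]$, the row $q_t$ equal to 1 at $(\alpha,\dots,\alpha)$, to $t$ at $(\alpha',\alpha,\dots,\alpha)$, and to 1 at $(\bar t,\dots,\bar t)$, where $\bar t=\min(t,n)$;
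- the indicator $p_M$ of each set $M=\{(\tau_2(t)',\dots,\tau_N(t)'):t\in[n]\}$, where the $\tau_j$ are permutations of $[n]$.

There are $(n!)^{N-2}$ distinct sets $M$.

Suppose $g$ breaks $f$. If $g_j$ merged two points of one $E_k$, then $K+1$ guards with values $(1,\lambda)$ there, $\lambda\in[K+1]$, would need distinct labels. So $g_j$ is injective on every $E_k$. Its classes must then be

$$\{o\},\qquad\{\alpha,\alpha'\},\qquad\{t,\tau_j(t)'\}\ \ (t\in[n])\tag{6}$$

for some permutation $\tau_j$. Let $M$ correspond to these permutations. The rows $q_t$ are pairwise linearly independent on the cell of $(\alpha,\dots,\alpha)$. The rows $p_M$ and $q_t$ are linearly independent on the cell of $(\bar t,\dots,\bar t)$. This requires $K+1$ labels, a contradiction.

Now delete any $p_M$ and use the partitions (6) for permutations that define $M$. Give $q_t$ the label $t$, and give the guards built from $E_k$ the label $k\le4\le K$. Give each remaining $p_{M'}$ a label $t\le n$ with $(\tau_2(t)',\dots,\tau_N(t)')\notin M'$. Fix a row label and a cell of $g_{-1}$.

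- If some factor of the cell is $\{o\}$, only guards can be nonzero on it. Those with label $k$ are supported on its unique point in $E_k^{N-1}$. Since $N\ge3$, guards vanish on all other cells.
- On the cell of $(\alpha,\dots,\alpha)$, only one row with the given label is nonzero, and it is a product there.
- On any other cell, the rows $p_{M'}$ are supported on its unique point with all coordinates in $[n]'$, if it has one. Those with label $t$ vanish on the cell if $q_t$ does not, and $q_t$ has at most one nonzero entry there.

In each case $f$ is a product on the resulting cell of $g$. So every $p_M$ is essential. □

**Observation.** Theorems 1 and 2 give the table in Section I. For arbitrary densities, use $\binom{K^{N-1}+K}{K}\le(2eK^{N-2})^K$ and $\log((K-2)!)=KR-O(K)$.

For positive densities and $N>R$, part 2 gives $H_+(N,R)\ge(NK/(4R))^R$. For $N\le R$, adding sensors with one-point alphabets shows $H_+(N,R)\ge H_+(2,R)$, and part 1 applies. Bounded $R$ is covered by $H_+(2,R)>K$, as the example $f(a,b)=2^{ab}$ on $[K+1]^2$ shows.

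The bounds also show that, for each fixed $R\ge2$, $H_+(N,R)$ has exact order $N^R$ as $N\to\infty$.

## V. Joint Approximation Algorithm for $\mathcal P_2$

We now allow $p^\star>0$. Let $f>0$, $d=d_{\log}$ and $L=NK(K+1)/2$. Fix a threshold $\delta\ge0$.

A *state* assigns to each sensor a list $C_i\subseteq X_i$ of at most $K_i$ centers and a set $E_i\subseteq X_i^2$ of recorded pairs. Relative to a state:

- $(b,b')\in X_j^2$ is *admissible* if $\Delta_{ij}(a,a';b,b')\le\delta$ for all $i<j$ and all $(a,a')\in E_i$;
- $(a,a')\in X_i^2$ is *safe* if $\Delta_{ij}(a,a';b,b')\le3\delta$ for all $j>i$ and all admissible $(b,b')\in X_j^2$;
- a center $c\in C_i$ *covers* $a\in X_i$ if $(a,c)$ is both admissible and safe.

**Algorithm 1** (joint design at threshold $\delta$). Starting from the empty state, explore the following tree to depth $L$.

- If every point of every $X_i$ is covered, label each point by the first center that covers it. Output this design and stop.
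- Otherwise choose an uncovered point $a\in X_i$ and create these children:
  - if $|C_i|<K_i$, the state with $a$ appended to $C_i$;
  - for each $c\in C_i$ with $(a,c)$ admissible, the state with $(a,c)$ added to $E_i$.

Report failure if no state produces an output.

**Theorem 3.** *Let $f$ be strictly positive and continuous, which includes positive mass functions on finite alphabets. Let $d=d_{\log}$.*

1. *If $p^\star(S)\le\delta$ for every subgrid of width at most $3K^{L+1}$, then some measurable design has $P(g)\le12\delta$.*
2. *If $|X|=m<\infty$, a design with $P(g)\le12p^\star$ can be computed in $K^{O(NK^2)}m^2\log(2m)$ arithmetic operations.*

*Proof.* Suppose Algorithm 1 outputs $g$. Coverage by a fixed center is a closed condition, so $g$ is measurable. Let $i<j$, let $c$ cover $a\in X_i$, and let $c'$ cover $b\in X_j$. Then $(a,c)$ is safe and $(b,c')$ is admissible, so $\Delta_{ij}(a,c;b,c')\le3\delta$. The triangle inequality in each pair and Lemma 1 give $P(g)\le12\delta$.

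Suppose instead that it fails. We build a subgrid $S$ with $p^\star(S)>\delta$. At each node of depth less than $L$, put the chosen point $a$ into $S_i$. For each $c\in C_i$, choose one difference $D$ witnessing that $(a,c)$ is inadmissible or, if it is admissible, that it is unsafe. Put all arguments of this difference, including the coordinates of $z$, into the corresponding sets $S_j$. Finally, add one point to any $S_j$ that is still empty.

Each node has at most $K$ children, so fewer than $K^L$ nodes contribute. Each contributes at most $2K+1$ points per sensor. Hence $S$ has width at most $3K^{L+1}$.

Assume that a design $h$ on $S$ has value at most $\delta$. We descend from the root, maintaining that the centers of each sensor have distinct $h$-labels and that each recorded pair has equal $h$-labels. Let $a\in X_i$ be the point chosen at the current node.

If no center has label $h_i(a)$, then $|C_i|<K_i$, and we move to the child that appends $a$.

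Otherwise let $c$ be the center with that label. The pair $(a,c)$ is admissible, because a witness to the contrary would lie in $S$ and make the value of $h$ exceed $\delta$. We move to the child that records $(a,c)$. This pair is unsafe, and its witness in $S$ consists of some $j>i$, a currently admissible pair $(b,b')$ and some $z$ with
$$|D_{ij}(a,c;b,b'\mid z)|>3\delta.$$
If $\tilde b,\tilde b'\in S_j$ have the same $h$-labels as $b,b'$ respectively, the triangle inequality gives
$$|D_{ij}(a,c;\tilde b,\tilde b'\mid z)|>3\delta-2\delta=\delta.$$
Thus $h_j(b)\ne h_j(b')$, and once $(a,c)$ is recorded, no pair in $S_j$ with these two labels is admissible again. So each unordered pair of labels of a sensor $j\ge2$ occurs in at most one such step.

The descent therefore has at most $NK+(N-1)\binom K2<L$ steps. But we have shown that it continues from every node of depth less than $L$. This contradiction gives $p^\star(S)>\delta$ and proves part 1.

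For part 2, the table of all values $\Delta_{ij}$ has $O(N^2m^2)$ entries and takes $O(N^2m^2)$ operations to compute. By Lemma 1, $p^\star$ is one of its entries. A run visits at most $2K^L$ states, each handled by a constant number of passes through the table.

A run can fail only if $\delta<p^\star$. Binary search over the sorted entries thus finds either a success at $\delta=0$, or a failure and a success at consecutive values. In both cases the successful threshold is at most $p^\star$. No logarithm needs to be evaluated, since all comparisons can be made between ratios of products of values of $f$. □

The last result shows that the dependence on $K$ cannot be made polynomial. It complements [1, Theorem 2] by showing hardness of the zero-value question for strictly positive distributions.

**Theorem 4.** *For $N=2$, strictly positive rational mass functions, and rates given in the input with $K\le|X_2|$, deciding whether $p^\star=0$ is NP-hard. Hence, unless P=NP, no algorithm polynomial in the input size and $K$ returns a design within any finite factor of $p^\star$.*

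*Proof.* We reduce from Independent Set. Let $G$ be a graph on $[n]$ and let $1\le s\le n$. Choose a power of two $K$ with $2n\le K<4n$, and let $K_1=K_2=K$. Let $X_2$ have $n$ two-point blocks and $K+s-2n$ singleton blocks.

A word $v\in\mathbb Z_{\ge0}^n$ defines the row equal to $(1,1+v_t)$ on block $t$ and to 1 on the singletons. Use $K+1$ copies of the zero word, all unit vectors $\mathbf e_t$, the words $\mathbf e_t+\mathbf e_{t'}$ for the edges $tt'$ of $G$, and the constant words $2,\dots,K-s$. Apply Lemma 3 and normalize. The entries have polynomial bit length.

A breaking design must merge the two points of each block in some set $B\subseteq[n]$ with $|B|\ge s$. Rows are then compatible exactly when their words agree on $B$. If $B$ spans $e(B)$ edges, the number of distinct restrictions to $B$ is
$$1+|B|+e(B)+(K-s-1)=K+(|B|-s)+e(B).$$
This is at most $K$ exactly when $B$ is an independent set of size $s$.

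Finally, an algorithm with a finite ratio returns a breaking design whenever one exists, and whether a design breaks $f$ can be checked in polynomial time. □

**Observation.** We do not claim that the factor 12 or the width in Theorem 3 is optimal. Whether width $2^{O(R(R+\log N))}$ already determines $p^\star$ within a constant factor remains open.
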